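# On the Size of Incrementally Constructed Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Ripple Down Rules knowledge base is repaired by adding an exception to the rule that failed. The process is known to converge if the expert uses finitely many attributes. We ask how large the limit must be when, as in practice, every exception is a conjunction of attribute tests. Suppose that the target is one of $N$ known decision trees of depth $d\ge2$. With arbitrary conditions, $N+1$ rules suffice. With conjunctions, we show that the best randomised expert needs, in the worst case, exactly $\binom{N+2^{d-1}}{N}$ rules in expectation. If the target depends on a fixed number $k$ of $n$ attributes, then the optimal size is $n^{2^{\Theta(k)}}$, against $n^{O(k)}$ with arbitrary conditions. Logarithmically many relevant attributes force $2^{\Omega(n)}$ rules.

## 1 Introduction

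An expert who corrects a knowledge-based system usually does so by pointing to some features of the case at hand. Ripple Down Rules (RDR) [7] turns such a correction into an exception to the rule that gave the wrong answer. Two things keep the expert's task simple. The correction is *local*, since no other rule is touched and nothing is withdrawn. It is also *conjunctive*, since the expert only lists features and does not compose a general formula.

Cao, Martin and Compton [6] formalised this process for an expert who can classify the presented cases but does not know the target function. They proved that the knowledge bases converge if all conditions are built from a finite set of attributes. With $n$ attributes there can be at most $2^n$ satisfiable rules, and the speed of convergence was left for further work. Their scenario allows arbitrary formulas as conditions. The condition constructed in their Lemma 1 is, however, a conjunction of literals, so conjunctions are always enough to make the next correction.

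In this paper, we ask what the restriction to conjunctions costs in the long run, when the expert chooses them as well as possible. The table gives the number of rules in the limit knowledge base. The constants hidden by $\Omega$ depend on $d$ or $k$.

| The target is known to be | Arbitrary conditions | Conjunctions |
|---|---|---|
| one of $N$ decision trees of depth $d\ge2$ | at most $N+1$ | exactly $\binom{N+2^{d-1}}{N}$ in expectation, for the worst such set |
| a decision tree of depth $d\ge2$ over $n$ attributes | $n^{O(d)}$ | between $\Omega(n^{2^{d-1}})$ and $n^{O(d2^d)}$ |
| a function of $k\ge5$ out of $n$ attributes | $n^{O(k)}$ | between $\Omega(n^{(3/2)^k/3})$ and $n^{O(k2^k)}$ |

Each tree in the first row has a correct conjunctive knowledge base with at most $2^{d-1}$ exceptions. Thus the number of exceptions needed in hindsight becomes the *exponent* of the number needed incrementally. For sixteen candidate trees of depth five, 17 rules suffice in hindsight, and 17 suffice incrementally with arbitrary conditions. With conjunctions the optimum can be 601,080,390.

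Earlier positive results allow more freedom. Rule sets with exceptions can be induced from a batch of cases [9, 11], and nested exceptions can be learnt online if existing levels may be revised [10]. A learner that can replace its whole hypothesis makes at most $\log_2N$ mistakes on $N$ candidates [12]. On the negative side, a standard top-down heuristic can build exponentially oversized decision trees [4]. Our lower bounds apply to every strategy and need no computational assumption. We know of no earlier bounds of this kind for conjunctive RDR.

Section 2 presents a small example, and Section 3 sets up the framework. We treat finite sets of candidates in Section 4 and unknown attributes in Section 5. Section 6 concludes.

## 2 Ripple Down Rules with Conjunctive Conditions

Suppose that a system has to decide whether to refer a patient, and that the expert hesitates between two theories. According to the first, a child is referred iff there is fever, and an adult iff there is pain. According to the second, a smoker is referred iff there is a cough, and a non-smoker iff there is a rash. The default conclusion is to refer.

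An expert who follows the first theory soon obtains three rules:

$$\begin{aligned}
\text{child}\wedge\text{not fever}&\rightarrow\text{not refer}\\
\text{not child}\wedge\text{not pain}&\rightarrow\text{not refer}\\
\text{otherwise}&\rightarrow\text{refer}
\end{aligned}$$

If a later case refutes this theory, each of the three rules must be repaired separately. Entering the second theory under each of them gives nine rules.

A cautious expert would instead make an exception only where both theories call for one. This takes a single formula, but four conjunctions. Two more conjunctions follow when one theory is refuted, which gives seven rules.

An expert who tosses a coin to decide which theory to follow ends with at most $(3+9)/2=6$ rules on average. We will see that six is optimal, and that random guessing remains optimal in the worst case for any number of theories of any depth $d\ge 2$.

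## 3 The Formal Framework

We use the scenario of [6], and make explicit the information available to the expert.

### 3.1 Basic Concepts

Formulas are built from a countable set of atoms. A *data case* is a finite set of atoms, seen as the model in which exactly those atoms are true. A *term* is a conjunction of literals, the empty conjunction being $\top$. A set of formulas *covers the domain* iff every case satisfies one of them. The *class* of a case is the truth value that it gives to a target formula $\phi$.

**Definition 1.** *A* knowledge base *is a finite collection of rules $(\alpha,c)$, where $\alpha$ is a formula and $c\in\{0,1\}$, such that every case satisfies the condition $\alpha$ of exactly one rule. To* split *$(\alpha,c)$ by a formula $\gamma$ is to replace it by the* exception *$(\alpha\wedge\gamma,1-c)$ and the* remainder *$(\alpha\wedge\neg\gamma,c)$.*

The differentiating condition $\delta$ of [6, Definition 8] corresponds to $\neg\gamma$.

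### 3.2 The Scenario and Its Cost

The initial knowledge base is $\{(\top,1)\}$. The following steps are then repeated.

1. The user presents a case $x$, and the expert determines its class.
2. If the rule that applies to $x$ has the right conclusion, nothing changes.
3. Otherwise the expert splits that rule by a formula $\gamma$ which is satisfied by $x$ and by no earlier case to which the rule applies.

All cases presented so far are therefore classified correctly. An *expert* is a strategy for step 3. It may depend on the presented cases and their classes, and on a set $F$ of formulas known to contain $\phi$, but it has no other access to $\phi$. It is *conjunctive* iff $\gamma$ is always a term. The *size* of a run is one plus the number of splits.

**Definition 2.** *We denote by $D(F)$ the infimum, over deterministic conjunctive experts, of the supremum of the size over all targets in $F$ and all streams of cases. We define $R(F)$ in the same way for randomised conjunctive experts and expected size, the target and the stream being fixed in advance.*

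Clearly $R(F)\le D(F)$. A run of finite size converges, and if the stream contains every case then its limit is correct [6, Proposition 2].

The next proposition is our baseline. It is an instance of the classical elimination method [14].

**Proposition 1.** *With arbitrary conditions, a deterministic expert can keep the size at most $N+1$ if $|F|=N$, and at most $(2n+1)^d+1$ if $F$ is the set of decision trees of depth at most $d$ over $n$ atoms.*

*Proof.* Let $G$ be initially $F$ in the first case, and the set of terms with at most $d$ literals in the second. Whenever the default rule misclassifies a case $x$, delete from $G$ the formulas satisfied by $x$, and split by $\gamma=\bigwedge_{f\in G}\neg f$.

The target in the first case, and its positive branches in the second, are never deleted. Hence $\gamma$ implies $\neg\phi$, so the split is permitted and the exception never errs. A case that reaches the default rule falsifies the previous $\gamma$, so every split after the first deletes a member of $G$. In the first case at most $N-1$ members are deleted. In the second, $G$ has at most $(2n+1)^d$ members, and the first split also deletes one, namely $\top$. ∎

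## 4 Growth with Finitely Many Candidates

For a real number $s\ge1$ and $N\in\mathbb N$, set
$$B_s(N)=\prod_{j=1}^N\Bigl(1+\frac sj\Bigr).$$
This equals $\binom{N+s}{N}$ when $s$ is an integer, and it is $\Theta(N^s)$ for fixed $s$.

Call a formula $f$ *$s$-simple* iff each of $f$ and $\neg f$ is equivalent to a disjunction of at most $s$ terms. A decision tree of depth at most $d$ is $2^{d-1}$-simple. Indeed, after the tree is padded to a complete one, each of its $2^{d-1}$ lowest tests contributes at most one term for each class.

We first analyse the guessing expert of Section 2.

**Proposition 2.** *If $F$ consists of $N$ formulas, all $s$-simple, then $R(F)\le B_s(N)$ and $D(F)\le N B_s(N)$.*

*Proof.* Every rule carries a *guess*, which is a member of $F$. The initial rule draws its guess uniformly at random. When a new case refutes some candidates, these are discarded one at a time in a fixed order. Each time, every rule whose guess is being discarded draws a new one uniformly from the remaining candidates.

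If the case is misclassified, let $f$ be the guess now carried by the faulty rule. Split by a term that is satisfied by the case and belongs to a fixed $s$-term description of $f$ or of $\neg f$, according to its class. Since $f$ agrees with all presented cases, this is permitted. Both new rules inherit $f$.

Until $f$ is discarded, such an exception makes no error, and the remainder uses each of at most $s$ terms at most once. So every draw accounts for at most $s+1$ rules.

When $m$ candidates remain, let $t_m$ be the expected number of past draws whose outcome is one of them. Then $t_N=1$. The order of discarding depends only on the target and the stream, so each remaining candidate has been drawn $t_m/m$ times in expectation. Discarding a candidate replaces each of its draws by at most $s+1$ new ones. Hence $t_{m-1}\le t_m(1+s/m)$, and the expected size is at most
$$(s+1)\prod_{m=2}^N(1+s/m)=B_s(N).$$

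For the deterministic bound, always draw a remaining candidate that has been drawn least often. The counts of the remaining candidates then differ by at most one, so $t_{m-1}\le t_m+s\lceil t_m/m\rceil$. With $u_m=t_m+N-1$ we get $u_N=N$ and $u_{m-1}\le u_m(1+s/m)$. The bound follows as before. ∎

To show that no expert does better, we have to account for terms that mix several candidates, and for the effect of earlier exceptions on later ones. We do this by observing the knowledge base on a random part of the domain, of which the expert knows nothing.

**Definition 3.** *Let a real number $s\ge2$ and a formula $g$ over a finite set $A$ of atoms be given. For a term $\sigma$ over $A$, set*
$$\omega(\sigma)=\begin{cases}0&\text{if $\sigma$ is unsatisfiable,}\\ s&\text{if $\sigma$ is satisfiable and $g$ is constant on its models,}\\ 1&\text{otherwise.}\end{cases}$$
*We say that $g$ is* $s$-elusive *iff there is a random term $\rho$ over $A$ such that $\omega(\rho)=1$ always, and $\mathbb E\,\omega(\rho\wedge\tau)\le1$ for every term $\tau$ over $A$.*

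Intuitively, $\rho$ leaves the value of $g$ open, and no fixed term has a good chance of settling it.

**Proposition 3.** *Let $f_1,\dots,f_N$ be copies of an $s$-elusive formula over pairwise disjoint sets of atoms $A_1,\dots,A_N$. Then $R(\{f_1,\dots,f_N\})\ge B_s(N)$.*

*Proof.* Write $B$ for $B_s$ and call the sets $A_i$ *blocks*. By averaging, it suffices to give a random target and stream on which every deterministic conjunctive expert has expected size at least $B(N)$. We only use cases contained in the union of the blocks, so literals on other atoms can be ignored. We write $\sigma^i$ for the part of a term $\sigma$ that lies in block $i$.

*The stream.* Let $V_N=\{1,\dots,N\}$, and obtain $V_{m-1}$ from $V_m$ by deleting a uniformly random member. The target is the $f_i$ with $V_1=\{i\}$. For $m=N,\dots,1$, stage $m$ presents, in a fixed order, all cases on which the formulas $f_i$ with $i\in V_m$ have a common value. That value is the class of the case. Hence the run up to the end of stage $m$ depends only on $V_N,\dots,V_m$.

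*Witnesses.* Associate a term $\tau_r$ with every rule $r$. For the initial rule it is $\top$. When $r$ is split by $\gamma$, the exception gets $\tau_r\wedge\gamma$ and the remainder keeps $\tau_r$.

Draw terms $\rho_1,\dots,\rho_N$ for the blocks as in Definition 3, independently of each other and of the stream. Say that a satisfiable term $U$ *settles* block $i$ iff $f_i$ is constant on its models. Some rules $r$ will carry a *witness* $(U,\lambda)$, where $U$ is a satisfiable term and $\lambda>0$, with the following properties.

- (a) $U$ implies $\rho_1\wedge\dots\wedge\rho_N$ and the condition of $r$, hence also $\tau_r$.
- (b) If $U$ does not settle block $i$, then $U^i$ is equivalent to $\rho_i\wedge\tau_r^i$.
- (c) $\lambda\le\prod_i\omega(\rho_i\wedge\tau_r^i)$.

The initial rule carries $(\rho_1\wedge\dots\wedge\rho_N,1)$. Splitting a rule with no witness creates no witness. Suppose that a rule with witness $(U,\lambda)$ is split by $\gamma$. If $U\wedge\gamma$ is unsatisfiable, the remainder keeps the witness and the exception gets none.

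Otherwise, let $j$ be the number of blocks settled by $U\wedge\gamma$ but not by $U$. The exception gets $(U\wedge\gamma,s^j\lambda)$. If $j=0$, the remainder gets no witness. If $j\ge1$, take the first newly settled block $i$. Since $U^i$ does not imply $\gamma^i$, some assignment to $A_i$ satisfies $U^i$ and falsifies $\gamma^i$. The remainder gets $(U',\lambda)$, where $U'$ is $U$ with block $i$ fixed to the first such assignment.

Properties (a) and (b) are preserved by construction, as is (c) for the remainder. For the exception, no factor in (c) decreases, because $U\wedge\gamma$ is satisfiable. By (b), the factors of the $j$ newly settled blocks rise from $1$ to $s$. So (c) holds there too.

*The potential.* During stage $m$, let $w(U)$ be the number of blocks in $V_m$ settled by $U$, and set
$$\Phi=\sum_{(U,\lambda)}\lambda\,\frac{B(m)}{B(w(U))},$$
the sum being over all witnesses. Initially $\Phi=B(N)$.

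A split does not decrease $\Phi$. Only the case $j\ge1$ needs checking. Put $w=w(U)$. The two new witnesses settle at most $w+j$ and $w+1$ blocks of $V_m$. Since $s\ge2$, we have $B(i)/B(i-1)=1+s/i\le s$ for $i\ge2$. So the contribution of the witness is multiplied by at least
$$s^j\frac{B(w)}{B(w+j)}+\frac{B(w)}{B(w+1)}\ \ge\ (s+1)\frac{B(w)}{B(w+1)}\ \ge\ 1.$$

At the end of stage $m$, every witness has $w\ge1$. Otherwise, the blocks being disjoint, $U$ would have a model in which all $f_i$ with $i\in V_m$ are true, and another in which all are false. Both cases have been presented and their classes differ, yet by (a) the same rule applies to them.

If $m\ge2$, then passing to $V_{m-1}$ lowers $w$ by one with probability $w/m$, conditionally on the $\rho_i$ and on the run so far. The expected new value of the fraction in $\Phi$ is
$$\frac{B(m-1)}{B(w)}\Bigl(1-\frac wm+\frac wm\Bigl(1+\frac sw\Bigr)\Bigr)=\frac{B(m-1)}{B(w)}\Bigl(1+\frac sm\Bigr)=\frac{B(m)}{B(w)}.$$
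Hence $\mathbb E\,\Phi$ never decreases.

At the end of stage 1, every witness has $w=m=1$, so $\Phi=\sum\lambda$. The knowledge base $K$ at that time, together with its terms $\tau_r$, is independent of the $\rho_i$. By (c) and Definition 3,
$$B(N)\le\mathbb E\sum\lambda\le\mathbb E\sum_{r\in K}\prod_{i}\omega(\rho_i\wedge\tau_r^i)\le\mathbb E|K|.\qquad∎$$

The proof never uses which half of a split receives the new conclusion. The bound therefore also holds if an exception may be either a conjunction or a disjunction of literals.

The next lemma provides a formula for which Propositions 2 and 3 meet.

**Lemma 1.** *Let $d\ge2$ and $s=2^{d-1}$. Let $g$ be computed by the complete decision tree of depth $d$ whose $2s-1$ internal nodes test distinct atoms, and whose output is the value of the last atom tested. Then $g$ is $s$-elusive.*

*Proof.* Identify internal nodes with their atoms, and let $\pi_v$ be the term that describes the path from the root to $v$. Suppose first that we choose $v$ uniformly, and then $x$ uniformly among the models of $\pi_v$. Then $x$ is uniform. Indeed, any assignment passes through one node at each depth $h<d$, so its probability is
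$$\frac1{2s-1}\sum_{h<d}2^h\,2^{-(2s-1)}=2^{-(2s-1)}.$$

We modify this experiment. After choosing $v$, we also condition $x$ on the event $E_v$ that the two subtrees of $v$ have different outputs. Let $\rho$ fix every atom except $v$ to its value in $x$. Then $\rho$ has two models, on which $g$ differs, so $\omega(\rho)=1$.

If $v$ is on the last level, $E_v$ is certain. Otherwise the output of each subtree is a fair bit, independent of all atoms outside that subtree. In both cases:

> (∗) Conditioning on $E_v$ at most doubles the probability that $x$ satisfies a given term. It leaves that probability unchanged unless the term has atoms in both subtrees of $v$.

Let $\tau$ be a satisfiable term with $q$ literals. By (∗), $\Pr[x\models\tau]\le2\cdot2^{-q}$. For an atom $v$ of $\tau$, let $p_v$ be the probability, given that $v$ is chosen, that $x$ satisfies the other literals of $\tau$.

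If the chosen node does not occur in $\tau$, then $\omega(\rho\wedge\tau)$ is the indicator of $x\models\tau$. Given that an atom $v$ of $\tau$ is chosen, $\omega(\rho\wedge\tau)$ has expectation $sp_v$, while $x\models\tau$ has probability $p_v/2$. Hence
$$\mathbb E\,\omega(\rho\wedge\tau)=\Pr[x\models\tau]+\frac{s-\frac12}{2s-1}\sum_vp_v=\Pr[x\models\tau]+\frac12\sum_vp_v .$$

Call an atom $v$ of $\tau$ *reachable* iff $\pi_v\wedge\tau$ is satisfiable. If $v$ is not reachable, then $p_v=0$. If it is, let $h(v)$ be the number of its proper ancestors that occur in $\tau$. These are reachable too. Without the conditioning on $E_v$, the number $p_v/2$ would be $2^{h(v)-q}$. List the reachable atoms by nondecreasing depth, so that the $j$th has $h(v)\le j-1$. There are three cases.

1. Some atom of $\tau$ is not reachable. At most $q-1$ are then reachable, and (∗) gives $\frac12\sum p_v\le2\cdot2^{-q}(2^{q-1}-1)=1-2\cdot2^{-q}$.
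2. All are reachable, but they do not lie on one branch. No atom $v$ of $\tau$ has atoms of $\tau$ in both subtrees, since the literal on $v$ would make one of them unreachable. So the conditioning does not affect $p_v$. At least one inequality $h(v)\le j-1$ is strict, so $\frac12\sum p_v\le2^{-q}(2^q-2)=1-2\cdot2^{-q}$.
3. All are reachable and lie on one branch. No node has atoms of $\tau$ in both subtrees. Hence $\Pr[x\models\tau]=2^{-q}$ and $\frac12\sum p_v=1-2^{-q}$.

In each case $\mathbb E\,\omega(\rho\wedge\tau)\le1$. ∎

We can now give the exact worst-case size.

**Theorem 1.** *Let $d\ge2$ and $N\ge1$. The maximum of $R(F)$, over all sets $F$ of $N$ decision trees of depth at most $d$, is*
$$\binom{N+2^{d-1}}{N}.$$
*The maximum of $D(F)$ lies between this number and $N$ times this number.*

*Proof.* Apply Proposition 2, Proposition 3 and Lemma 1 with $s=2^{d-1}$. ∎

The theorem says that on the hardest sets of candidates, no form of caution improves on blind guessing. Both restrictions are needed for this effect. Without conjunctiveness, Proposition 1 applies. Without locality, the expert could start afresh whenever a guess is refuted and never hold more than $2^{d-1}+1$ rules.

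## 5 Growth with Unknown Attributes

We now suppose that the expert has no short list of candidates, and knows only that the target is a shallow tree or depends on few atoms. The tree of Lemma 1 depends on $2s-1$ atoms. The next lemma shows that $O(\log s)$ atoms are enough for elusiveness. Its base $3/2$ is familiar from the lower bound of Basu et al. [3] for computing parity by a threshold of conjunctions.

**Lemma 2.** *For $k\ge5$, the parity of $k$ atoms is $s$-elusive with $s=\frac13(3/2)^k$.*

*Proof.* Note that $s\ge2$, and set $\theta=(2/3)^k$. Let $\rho_0$ make each atom true, false or free, independently and with equal probabilities. Let $\rho$ be $\rho_0$ conditioned on leaving some atom free, an event of probability $1-\theta$. Then $\omega(\rho)=1$, which also deals with $\tau=\top$.

Let $\tau$ be a nonempty satisfiable term. Then $\rho_0\wedge\tau$ is satisfiable with probability at most $2/3$. It has exactly one model with probability $\theta$, since this excludes exactly one of the three choices for each atom. Parity is constant on a satisfiable term only if that term has exactly one model. Hence
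$$\mathbb E\,\omega(\rho\wedge\tau)\le\frac{2/3+(s-1)\theta}{1-\theta}=1.\qquad∎$$

For the upper bound, we could apply Proposition 2 to all $n^{O(2^d)}$ trees of depth $d$, but this gives an exponent of order $4^d$. It is better to keep track of terms than of whole candidates. Call a term *live* as long as all presented cases that satisfy it have the same class, and *dead* afterwards. The next proof combines the multiplicative updates used for online set cover [2] with derandomisation by a pessimistic estimator [13].

**Proposition 4.** *Suppose that the expert keeps a list with $M\ge2$ places, which are filled with terms, initially or as cases arrive, and never overwritten. There is a deterministic conjunctive strategy with the following property. If some set $P$ of at most $S$ places is such that the live terms in $P$ cover the domain whenever a split is due, then the size of the run is $M^{O(S)}$.*

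*Proof.* We identify a term with its place. A *plan* is a set of listed terms that covers the domain and whose members are all live when it is issued.

Suppose that a rule misclassifies $x$. First update the list and the set of live terms in view of $x$. If the rule has no plan, or if $x$ satisfies no live term of its plan, issue a new plan to it. Then split by a live term of its plan that $x$ satisfies. Liveness ensures that this is permitted. The remainder keeps the plan, and the exception starts without one. Each term of a plan is used for at most one split under that plan, so it suffices to bound the number of plans by $M^{O(S)}$.

*Charging plans to dead terms.* We charge every plan after the first to a pair $(C,\gamma)$, where $C$ is an earlier plan and $\gamma\in C$ is dead. There are two cases.

- The rule had no plan. It was then created as an exception by some term $\gamma$ of some plan $C$. This term is now dead, because $x$ and the case that caused the exception have different classes.
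- The rule had a plan $C$. Choose $\gamma\in C$ satisfied by $x$. This term is dead. It was not used for a split under $C$, because $x$ lies in the remainder.

An exception receives its first plan once, and a plan is abandoned at most once, so no pair is charged twice. Let $\ell(\gamma)$ be the number of issued plans that contain $\gamma$. At all times, then,
$$\text{number of plans}\ \le\ 1+\sum_{\gamma\text{ dead}}\ell(\gamma).\tag{1}$$

*Choosing plans.* Give every place $\gamma$, filled or not, two weights, initially $\kappa(\gamma)=1/M$ and $y(\gamma)=1$. When a plan is needed, set
$$z(\gamma)=\frac{y(\gamma)}{1+\kappa(\gamma)},\qquad Z=\sum_\gamma\kappa(\gamma)z(\gamma).$$

- If some set $C$ of live terms covers the domain and has $\sum_{\gamma\in C}z(\gamma)\le Z$, issue $C$. Set $y=2z$ on $C$ and $y=z$ elsewhere.
- Otherwise perform a *raise*: multiply every $\kappa(\gamma)$ by $1+z(\gamma)/Z$. Then recompute $z$ and $Z$ and try again.

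A raise increases $\sum\kappa$ by exactly one. It occurs only when $\sum_{\gamma\in P}z(\gamma)>Z$, so it at least doubles $\prod_{\gamma\in P}\kappa(\gamma)$. Since $\log_2t\le2t/3$ for all $t>0$, after $u$ raises we have
$$u-S\log_2M\le\sum_{\gamma\in P}\log_2\kappa(\gamma)\le\tfrac23(1+u).$$
Hence there are at most $3S\log_2M+2$ raises. The final weights $\bar\kappa$ satisfy $\sum\bar\kappa\le3S\log_2M+3$.

Issuing a plan does not increase $\sum y$, since the new sum is at most $\sum z+Z=\sum y$. So $y(\gamma)\le M$ always. After $j$ plans we also have $y(\gamma)\ge2^{\ell(\gamma)}(1+\bar\kappa(\gamma))^{-j}$. Therefore
$$\ell(\gamma)\le\log_2M+\tfrac32\,\bar\kappa(\gamma)\,j.\tag{2}$$

*Counting plans.* Let $\gamma_1,\gamma_2,\dots$ be the listed terms that die, in order of death. Set $Q_0=1$ and $Q_i=Q_{i-1}+\ell(\gamma_i)$, using the final values of $\ell$. By (1), at most $Q_{i-1}$ plans are issued before $\gamma_i$ dies, and no later plan contains it. By (2),
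$$Q_i\le\bigl(1+\tfrac32\bar\kappa(\gamma_i)\bigr)Q_{i-1}+\log_2M.$$
By (1) again, the total number of plans is at most
$$(1+M\log_2M)\exp\Bigl(\tfrac32\sum_\gamma\bar\kappa(\gamma)\Bigr)=M^{O(S)}.\qquad∎$$

The order of the exponent cannot be improved. The branches of the trees used for Theorem 1 form a list with $S=2^d$ and $M=NS$. Once $M\ge S^3$, the lower bound $(N/2^{d-1})^{2^{d-1}}$ is at least $M^{S/6}$.

Fix $n\ge2$ atoms. Let $\mathcal T_{n,d}$ be the set of decision trees of depth at most $d$ over them, and let $\mathcal J_{n,k}$ be the set of formulas over them that depend on at most $k$ atoms.

**Theorem 2.** *For all $d\ge2$ and $k\ge5$,*
$$B_{2^{d-1}}\Bigl(\Bigl\lfloor\frac n{2^d-1}\Bigr\rfloor\Bigr)\le R(\mathcal T_{n,d})\le D(\mathcal T_{n,d})\le n^{O(d2^d)},$$
$$B_{(3/2)^k/3}\Bigl(\Bigl\lfloor\frac nk\Bigr\rfloor\Bigr)\le R(\mathcal J_{n,k})\le D(\mathcal J_{n,k})\le n^{O(k2^k)}.$$
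*In particular, if $k=\lceil4\log_2n\rceil$ then $R(\mathcal J_{n,k})\ge2^{(1/4-o(1))n}$.*

*Proof.* For the lower bounds, apply Proposition 3 to as many disjoint copies of the formula of Lemma 1, or of Lemma 2, as fit into $n$ atoms.

For the upper bounds, list all terms with at most $d$ literals, so that $M\le(2n+1)^d$. The at most $2^d$ branches of the target cover the domain and never die, so Proposition 4 applies. Moreover, every member of $\mathcal J_{n,k}$ is computed by a tree of depth at most $k$.

Finally, if $k=\lceil4\log_2n\rceil$ then $(3/2)^k/3\ge n^2$ for large $n$. Every factor of the lower bound is then at least $n$, and the product is at least $n^{\lfloor n/k\rfloor}$. ∎

In the last statement, every target has a correct conjunctive knowledge base with at most $n^4+1$ rules. Yet for conjunctive experts, the bound $2^n$ behind the convergence theorem of [6] can be improved only by a constant factor in the exponent.

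The upper bound extends to the setting that [6] illustrates with web pages, and that Blum [5] studied for unrestricted learners. There are infinitely many attributes, but each case exhibits few of them.

**Corollary 1.** *Suppose that every presented case contains at most $n$ atoms, and that the target depends on at most $k\ge1$ atoms of the infinite supply. Then a deterministic conjunctive expert can keep the size within $n^{O(k2^k)}$.*

*Proof.* We grow a search tree of sets of atoms, as in conflict-driven feature selection [1]. Its root is $\emptyset$. Whenever two presented cases of different classes agree on a leaf $X$ with $|X|<k$, give $X$ a child $X\cup\{a\}$ for each of the at most $2n$ atoms $a$ on which they differ. Repeat until no such leaf remains. Every node $X$ adds to the list the $2^{|X|}$ terms that assign values to $X$. Thus $M=(4n+1)^k$ places suffice.

Every expanded node has a child that adds a relevant atom. Follow such children from the root to obtain a branch. Whenever a split is due, the current last node of this branch has only live terms. Otherwise it would have been expanded, unless it has $k$ members, in which case it contains all relevant atoms and its terms cannot die. The whole branch contributes fewer than $2^{k+1}$ terms. Apply Proposition 4 with these as $P$. ∎

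These results concern an expert whose only skill is to classify the cases presented. Dasgupta et al. [8] obtain polynomial mistake bounds in a related model, where a teacher supplies features that separate the underlying subclasses. Our lower bounds show that in the RDR scenario, correct classification and unlimited computation do not by themselves guarantee a compact knowledge base. Any such guarantee needs a further assumption, for instance on the expert's knowledge of the features or on the order of the cases.

## 6 Conclusion and Further Work

Conjunctions always suffice for the next RDR correction, but we have shown that they can make the limit knowledge base exponentially larger. For $N$ candidate trees of depth $d$, we determined the optimal worst-case expected size exactly, and found that independent random guesses attain it. For a fixed number $k$ of relevant attributes the size remains polynomial, with a degree that is exponential in $k$.

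Three gaps remain. In Theorem 1, the deterministic optimum is known only within a factor $N$. For trees over $n$ attributes, the exponent is known within a factor $O(d)$. For $k$ relevant attributes, the base of the exponent lies between $3/2$ and $2$. It would also be useful to know how often a system must be allowed to merge or rebuild rules in order to avoid the growth described here.
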